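# Thompson Sampling with Unequal Exploration Attains the Pareto Regret Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin et al. (2023) proved that ϵ-Exploring Thompson Sampling (ϵ-TS) with $\epsilon=1/K$ is minimax and asymptotically optimal for four reward distributions. Minimax optimality is only one point of the Pareto regret frontier, which describes the worst-case guarantees that can hold against the individual arms simultaneously. We give each arm its own exploration rate and show that the resulting algorithm attains every point of this frontier up to a universal constant. The algorithm is anytime, samples from the exact posterior, and is asymptotically optimal for every choice of rates. The result holds for all one-parameter exponential families under a growth condition weaker than bounded variance. With equal rates the algorithm is ϵ-TS, and we determine the order of its worst-case regret for every $\epsilon\in(0,1]$. For large $K\epsilon$ and large horizons, this regret is $\sqrt{2VKT\log(K\epsilon)}+o(\sqrt{VKT})$.

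## 1. Introduction

In a stochastic multi-armed bandit, a learner pulls an arm $A_t\in[K]$ in each round $t=1,\dots,T$ and receives an independent reward with unknown mean $\mu_{A_t}$. Its regret against arm $j$ and its ordinary regret are

$$R_{\mu,j}(T)=T\mu_j-\mathbb E\sum_{t=1}^T\mu_{A_t},\qquad R_\mu(T)=\max_jR_{\mu,j}(T).$$

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. An algorithm is *asymptotically optimal* if it meets the lower bound of Lai & Robbins (1985):

$$\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.\tag{1.1}$$

It is *minimax optimal* if its worst-case regret is $O(\sqrt{VKT})$, where $V$ bounds the reward variance.

The minimax criterion treats all arms alike. One may want a stronger guarantee against some of them, such as the treatment currently in use. Lattimore (2015) determined what this costs for Gaussian rewards. Up to constants, worst-case regret $\beta_j\sqrt{VT}$ against each arm $j$ is possible exactly when $\beta$ belongs to

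$$\mathcal B=\Big\{\beta\in(0,\infty)^K:\ \beta_j\ge\sum_{i\ne j}1/\beta_i\ \text{ for all }j\Big\}.$$

The lower boundary of $\mathcal B$ is the *Pareto regret frontier*, and minimax optimality corresponds to $\beta_j\equiv\sqrt K$. Lattimore's Unbalanced MOSS attains the frontier, but it needs the horizon and has no guarantee of the form (1.1).

**Worst-Case Analyses of Thompson Sampling.** Agrawal & Goyal (2017) showed that Thompson Sampling (TS) with Gaussian posteriors has worst-case regret of order $\sqrt{KT\log K}$ on bounded rewards. The logarithm can be removed by clipping the samples (Jin et al., 2021), or by mixing greedy steps with a specially designed sampling distribution (Jin et al., 2022).

Our starting point is ϵ-TS (Jin et al., 2023). Each arm reports a posterior draw with probability $\epsilon$ and its empirical mean otherwise. For $\epsilon\in[1/K,1]$ and Gaussian, Bernoulli, Poisson or Gamma rewards, their Theorem 2.1 states (1.1) together with

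$$R_\mu(T)\le C\sqrt{VKT\log(eK\epsilon)}+2\sum_i\Delta_i.\tag{1.2}$$

Their proof treats the four distributions separately, and they give no lower bound for ϵ-TS.

**Our Approach.** Arm $i$ takes $\epsilon_i$ posterior draws per round on average, and a vanishing handicap is subtracted from its index. The analysis bounds the posterior odds of underestimating an arm by supermartingales and controls their moments of order $3/4$. It needs no formula for the posterior. We obtain three improvements.

- **The whole frontier.** The rates $\epsilon_i=\beta_i^{-2}$ attain any $\beta\in\mathcal B$ at all horizons while preserving (1.1). To our knowledge, no earlier algorithm was shown to do both, even for Gaussian rewards.
- **General exponential families.** One proof covers every family satisfying condition (2.1) below, with universal constants and the exact posterior.
- **The sharp form of (1.2).** For equal rates we cover all $\epsilon\in(0,1]$, identify the leading constant, and prove matching lower bounds. In particular, ϵ-TS is minimax optimal only when $\epsilon$ is of order $1/K$.

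**Notations.** We assume $K\ge2$. We write $T_i(t)$ for the number of pulls of arm $i$ before round $t$, and $T_i=T_i(T+1)$. The $s$-th reward of arm $i$ is $X_{is}$, and $\hat\mu_{is}$ is the average of its first $s$ rewards. The $\sigma$-field $\mathcal X$ is generated by all the $X_{is}$, and the algorithm's random seeds are independent of it. The letters $C$ and $c$ denote positive universal constants that may change between lines.

### 1.1. Additional Related Work

For exponential families with bounded variance, KL-UCB$^{++}$ (Ménard & Garivier, 2017) and ExpTS$^+$ (Jin et al., 2022) are minimax and asymptotically optimal. Neither samples from a posterior, and both address only the symmetric point of the frontier. Korda et al. (2013) proved (1.1) for TS with the Jeffreys prior, and Baudry et al. (2023) gave a general instance-dependent analysis of randomized policies.

Exp-KL-MS (Qin et al., 2025) adapts to the variance of the best arm, with an extra factor $\sqrt{\log K}$ in its worst-case bound. It also satisfies the sub-UCB criterion, which we do not consider.

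## 2. ϵ-Exploring Thompson Sampling with Unequal Rates

### 2.1. The Proposed Algorithm

Rewards have density $e^{\theta x-\psi(\theta)}$ with respect to a nondegenerate measure, where $\theta$ ranges over an open interval on which $\psi$ is finite. The means $m=\psi'(\theta)$ form an open interval $\mathcal I$. Let $\theta_m$ be the parameter with mean $m$, and let $v(m)=\psi''(\theta_m)$ be the variance.

We call the family *$(V,\kappa)$-regular at* $u\in\mathcal I$ if, on $\mathcal I$,

$$v(m)\le V\ \text{ for }m\le u,\qquad v(m)\le2V+\kappa(m-u)^2\ \text{ for }m>u.\tag{2.1}$$

Such a family is $(V,\kappa)$-regular at every lower level. For $d\ge0$, it is also

$$(2V+\kappa d^2,\,2\kappa)\text{-regular at every level }x\le u+d.\tag{2.2}$$

Table 1 lists examples. Since $\mathcal I$ may be a subinterval of the full range of means, the first row covers every family on a range where its variance is bounded.

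*Table 1. Regularity constants at level $u$.*

| Family | $V$ | $\kappa$ |
|---|---|---|
| Bounded variance (e.g. Gaussian, Bernoulli) | $\sup v$ | $0$ |
| Bernoulli, $u\le1/2$ | $u(1-u)$ | $1/(4V)$ |
| Poisson | $u$ | $1/(4u)$ |
| Gamma with shape $\alpha$ | $u^2/\alpha$ | $2/\alpha$ |
| Negative binomial with size $r$ | $u+u^2/r$ | $1/(4u)+2/r$ |

We put the flat prior on the mean. After $s$ rewards with average $\hat\mu_s$, the posterior density on $\mathcal I$ is proportional to the likelihood

$$f_s(m)=\exp\{s(\theta_m\hat\mu_s-\psi(\theta_m))\}.$$

This gives exactly the four posteriors of Jin et al. (2023). If $f_s$ is not integrable, a posterior draw is defined to equal $\sup\mathcal I$.

**Algorithm 1** ϵ-TS with unequal rates

*Input:* rates $\epsilon_1,\dots,\epsilon_K\in(0,1]\cup\mathbb N$ and $V>0$. Set $b_i=\sqrt{V/\epsilon_i}$.

1. Pull each arm once.
2. In each round $t>K$, form an index $a_i(t)$ independently for each arm $i$.
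   - If $\epsilon_i\le1$, it is a posterior draw with probability $\epsilon_i$. Otherwise it is the empirical mean, capped at $\sup\mathcal I$.
   - If $\epsilon_i>1$, it is the largest of $\epsilon_i$ independent posterior draws.
3. Pull $A_t\in\arg\max_i\{a_i(t)-b_i/\sqrt t\}$, breaking ties by a fixed rule.

When all rates equal $\epsilon\le1$, the handicaps cancel and $V$ is not needed. The algorithm is then ϵ-TS, started with one pull per arm. The handicap is an anytime version of the shift in Unbalanced MOSS. Using several posterior draws for optimism is also a known device (Agrawal & Jia, 2017).

### 2.2. Pareto and Asymptotic Optimality

**Theorem 2.1.** *Let $j$ be any arm, and suppose the family is $(V,\kappa)$-regular at $\mu_j$. For every $T$, Algorithm 1 satisfies*

$$R_{\mu,j}(T)\le C\sqrt{VT}\Big(\frac1{\sqrt{\epsilon_j}}+\sum_{i\ne j}\sqrt{\epsilon_i}\Big)+C(1+\kappa)\sum_i(\mu_j-\mu_i)_+.\tag{2.3}$$

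*Moreover, (1.1) holds on every instance from this family, for every choice of rates.*

To state lower bounds, fix $u\in\mathcal I$, let $V=\sup_{m\le u}v(m)$, and assume $(V,\kappa)$-regularity at $u$. Let $\mathcal M$ be the set of instances whose means are at most $u$ and lie within $\sqrt V$ of one another. Put

$$R_j^*(T)=\sup_{\mu\in\mathcal M}R_{\mu,j}(T),\qquad R^*(T)=\max_jR_j^*(T).$$

**Theorem 2.2.** *(a) Let $\beta\in\mathcal B$, and take $\epsilon_i=\beta_i^{-2}$, rounded up to an integer if it exceeds 1. For all $j$ and $T$, Algorithm 1 satisfies*

$$R_j^*(T)\le C\beta_j\sqrt{VT}+C(1+\kappa)K\sqrt V.$$

*(b) Let $\beta\in(0,\infty)^K$. If some algorithm, possibly knowing the horizon, has $R_j^*(T)\le\beta_j\sqrt{VT}$ for all $j$ and all large $T$, then $12\beta\in\mathcal B$.*

Part (a) follows at once from (2.3). Part (b) carries Lattimore's lower bound over to exponential families.

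**Theorem 2.3.** *Let all rates equal $\epsilon\in(0,1]$, and put $L=\log(e+K\epsilon)$.*

*(a) If the family is $(V,\kappa)$-regular at $\mu^*$, then for every $T$,*

$$R_\mu(T)\le\sqrt{VKT}\Big(\sqrt{2L}+\frac{C\log(eL)}{\sqrt L}\Big)+C\sqrt{\frac{VT}\epsilon}+(1+2\kappa)\sum_i\Delta_i.\tag{2.4}$$

*(b) On $\mathcal M$, for all sufficiently large $T$,*

$$R^*(T)\ge\max\Big\{\sqrt{VKT}\Big(\sqrt{2L}-\frac{C\log(eL)}{\sqrt L}\Big),\ c\sqrt{VT(K+1/\epsilon)}\Big\}.\tag{2.5}$$

*The threshold on $T$ may depend on the family, $u$, $K$ and $\epsilon$.*

**Remark 2.4 (A preferred arm).** The vector $\beta=(1,K,\dots,K)$ lies in $\mathcal B$. It makes the leading term of the regret against arm 1 equal to $C\sqrt{VT}$, a factor $\sqrt K$ below the minimax rate. The price against the other arms is unavoidable by Theorem 2.2(b), and the constant in (1.1) is unchanged.

Sampling remains cheap. If $\beta\in\mathcal B$ has smallest entry $\beta_1\ge1$, then $\sum_{i>1}\beta_i^{-2}\le\beta_1^{-1}\sum_{i>1}\beta_i^{-1}\le1$. The algorithm then takes at most two draws per round on average.

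**Remark 2.5 (Recovering (1.2)).** For $\epsilon\ge1/K$, the first two terms of (2.4) are $O(\sqrt{VKT\log(eK\epsilon)})$. This gives (1.2) when $\kappa=0$.

In the other rows of Table 1, taken at $u=\mu^*$, the means are positive and $\kappa(\mu^*)^2\le2V$. If $2\kappa K\le T$, then $2\kappa\sum_i\Delta_i\le2\sqrt{VKT}$. Otherwise $R_\mu(T)\le\mu^*T\le2\sqrt{VKT}$. Thus (1.2) holds in these rows with $V=v(\mu^*)$, the variance of the best arm. For Bernoulli rewards with small means this improves on $V=1/4$. For Gamma rewards, (2.5) shows that the factor $1/\alpha$ in $V$ is necessary.

## 3. Proof of the Regret Upper Bounds

Fix a comparator arm $j$ and let $D_i=(\mu_j-\mu_i)_+$. Define

$$M_j(t)=\max_i\Big\{a_i(t)-\frac{b_i}{\sqrt t}\Big\}+\frac{b_j}{\sqrt t},\qquad Q_j(x)=\{K<t\le T:M_j(t)<x\}.$$

Thus $M_j(t)$ is the winning index on the scale of arm $j$. For $\eta\in(0,1/2]$, let $E_t=\{M_j(t)<\mu_j-\eta D_{A_t}\}$. Then

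$$R_{\mu,j}(T)\le\sum_iD_i+\underbrace{\mathbb E\sum_{K<t\le T}D_{A_t}\mathbb 1\{E_t\}}_{I_1}+\underbrace{\mathbb E\sum_{K<t\le T}D_{A_t}\mathbb 1\{E_t^c\}}_{I_2}.\tag{3.1}$$

We drop the arm subscript when discussing one arm. For $x\in\mathcal I$, let $G_s(x)$ be the probability that a posterior draw after $s$ pulls is at least $x$. Let $p_s(x)$ be the same probability for the index, and let $O_s(x)=1/G_s(x)-1$ be the posterior odds of falling below $x$. These quantities are $\mathcal X$-measurable, and

$$\frac1{p_s}-1\le\frac{O_s+\mathbb 1\{\hat\mu_s<x\}}\epsilon,\qquad p_s\le\epsilon G_s\ \text{ if }\hat\mu_s<x.\tag{3.2}$$

For $\epsilon\le1$ this follows from $p_s=\epsilon G_s+(1-\epsilon)\mathbb 1\{\hat\mu_s\ge x\}$. For integer $\epsilon$ it follows from $p_s=1-(1-G_s)^\epsilon$ and Bernoulli's inequality. Appendix B collects the standard facts used below.

### 3.1. Bounding Term $I_1$

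The first lemma is the waiting-time argument of Agrawal & Goyal (2017).

**Lemma 3.1.** *For every arm $i$, $s\ge1$ and $x\in\mathcal I$,*

$$\mathbb E\big[\#\{t\in Q_i(x):T_i(t)=s\}\mid\mathcal X\big]\le1/p_{is}(x)-1.$$

*Proof.* Condition on $\mathcal X$ and on a past with $T_i(t)=s$. Write $p=p_{is}(x)$, and let $r$ be the probability that $a_k(t)+(b_i-b_k)/\sqrt t<x$ for all $k\ne i$. Then $t\in Q_i(x)$ has probability $(1-p)r$, while $A_t=i$ has probability at least $pr$. Sum over $t$, noting that arm $i$ is pulled at most once while $T_i(t)=s$. □

The next lemma is the main technical step. It is proved in Section 3.3.

**Lemma 3.2.** *Consider an arm with mean $\mu$, and suppose $v(m)\le V$ for $m\le\mu$. For $x\le y\le\mu$ in $\mathcal I$, let*

$$Y_s(x,y)=\int_{\mathcal I\cap(-\infty,x)}\frac{f_s(m)}{f_s(y)}\,dm.$$

*For $1\le N\le\infty$,*

$$\mathbb E\Big[\Big(\sum_{s\le N}Y_s(x,y)\Big)^{3/4}\Big]\le C\min\Big\{\sqrt{NV},\frac V{y-x}\Big\}^{3/4}.$$

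*If $x<y<\mu$, then also $\mathbb E\sum_{s\ge1}Y_s(x,y)<\infty$.*

In particular, $f_s$ is almost surely integrable at the lower end of $\mathcal I$.

**Lemma 3.3.** *Suppose $v(m)\le V$ for $m\le\mu_j$. If $\delta>0$ and $x=\mu_j-\delta\in\mathcal I$, then*

$$\mathbb E|Q_j(x)|\le CT^{1/4}\Big(\frac V{\epsilon_j\delta^2}\Big)^{3/4},\qquad\sup_T\mathbb E|Q_j(x)|<\infty.$$

*Proof.* By Lemma 3.1 and (3.2), $\mathbb E|Q_j(x)|\le\mathbb E\min\{T,S\}$, where

$$S=\frac1{\epsilon_j}\sum_{s\ge1}\big(O_s(x)+\mathbb 1\{\hat\mu_s<x\}\big).$$

As in Jin et al. (2023), we bound the posterior mass above $x$ from below by the mass of a short window. Put $y_1=x+\delta/3$ and $y_2=x+2\delta/3$. Since $f_s$ is unimodal, it is at least $\min\{f_s(y_1),f_s(y_2)\}$ on $[y_1,y_2]$. Hence

$$O_s(x)\le\frac3\delta\big(Y_s(x,y_1)+Y_s(x,y_2)\big).$$

By (B.2), $\sum_s\mathbb P(\hat\mu_s<x)\le2V/\delta^2$. Lemma 3.2, subadditivity of $r\mapsto r^{3/4}$ and Jensen's inequality now give

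$$\mathbb E[S^{3/4}]\le C\big(V/(\epsilon_j\delta^2)\big)^{3/4},\qquad\mathbb ES<\infty.$$

Both claims follow, since $\min\{T,S\}\le T^{1/4}S^{3/4}$. □

We now integrate over the level, as in Bubeck & Liu (2013) and Ménard & Garivier (2017). Write $D_{A_t}=\int_0^\infty\mathbb 1\{r<D_{A_t}\}\,dr$. If $E_t$ holds and $r<D_{A_t}$, then $t\in Q_j(\mu_j-\eta r)$. Therefore

$$I_1\le\int_0^{\max_iD_i}\mathbb E|Q_j(\mu_j-\eta r)|\,dr\le\frac1\eta\sqrt{\frac{VT}{\epsilon_j}}\int_0^\infty\min\{1,Cz^{-3/2}\}\,dz\le\frac C\eta\sqrt{\frac{VT}{\epsilon_j}}.\tag{3.3}$$

### 3.2. Bounding Term $I_2$

Let $H_i(x)$ count the rounds $K<t\le T$ with $A_t=i$ and $a_i(t)\ge x$.

**Lemma 3.4.** *Consider an arm with mean $\mu$ and rate $\epsilon$. Let $x=\mu+d\in\mathcal I$ with $d>0$, and suppose the family is $(V,\kappa)$-regular at $x$. With $\ell=\log(e+T\epsilon d^2/V)$,*

$$\mathbb EH(x)\le2\kappa+\frac V{d^2}(2\ell+\log\ell+C).$$

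*For fixed $x$, also $\limsup_{T\to\infty}\mathbb EH(x)/\log T\le1/\mathrm{kl}(\mu,x)$.*

*Proof.* For any $q>0$, splitting the rounds according to whether the current $p_s(x)$ exceeds $q$ gives

$$\mathbb EH(x)\le Tq+\sum_{s\ge1}\mathbb P(p_s(x)>q).\tag{3.4}$$

*Step 1: the posterior tail.* By (B.1) and regularity, for $r\ge0$,

$$\mathrm{kl}(x,x+r)\ge\frac1{2\kappa}\log\Big(1+\frac{\kappa r^2}{2V}\Big),$$

read as $r^2/(4V)$ when $\kappa=0$. For $s\ge2\kappa$ and $\hat\mu_s\le x$, Bernoulli's inequality then gives

$$\frac{f_s(x+r)}{f_s(x)}\le e^{-s\,\mathrm{kl}(x,x+r)}\le\frac1{1+sr^2/(4V)}.$$

The right side integrates to $\pi\sqrt{V/s}$ over $r\ge0$. If $y\in\mathcal I$ and $\hat\mu_s\le y<y+h\le x$, then $f_s$ decreases on $[y,y+h]$. Thus

$$G_s(x)\le\frac\pi h\sqrt{\frac Vs}\,\frac{f_s(x)}{f_s(y+h)}.\tag{3.5}$$

*Step 2: reduction to a random walk.* Put $w=V/d^2$ and $h=d/(4\sqrt\ell)$. Suppose $s\ge\max\{2\kappa,w\}$ and $\hat\mu_s<\mu+d/2$. Take $y=\max\{\mu,\hat\mu_s\}$ and write $\xi=\mu-\hat\mu_s$. By (B.1) and $(h+\xi_+)^2\le(h+\xi)^2+h^2$,

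$$\log\frac{f_s(y+h)}{f_s(x)}\ge\frac s{2V}\big[(d+\xi)^2-(h+\xi_+)^2\big]\ge W_s,$$

where

$$W_s=\sum_{r\le s}\frac{d^2-2h^2+2(d-h)(\mu-X_r)}{2V}.$$

Hence $G_s(x)\le4\pi\sqrt\ell\,e^{-W_s}$. By (3.2), $p_s(x)\le w/T$ whenever $W_s>\ell'$, where $\ell'=\ell+\log(4\pi\sqrt\ell)$. By (B.2), $\sum_s\mathbb P(\hat\mu_s\ge\mu+d/2)\le8w$. Taking $q=w/T$ in (3.4) yields

$$\mathbb EH(x)\le2\kappa+10w+\sum_{s\ge1}\mathbb P(W_s\le\ell').$$

*Step 3: the time spent below $\ell'$.* The steps of $W$ have mean $g=(1-\frac1{8\ell})/(2w)$ and variance at most $1/w$. Let $\tau$ be the first $s$ with $W_s>\ell'$. By (B.3),

$$\mathbb E[\tau-1]\le\frac{\ell'}g+\frac1{wg^2}\le w(2\ell+\log\ell+C).$$

By the strong Markov property, the expected number of later visits to $(-\infty,\ell']$ is at most $\sum_s\mathbb P(W_s\le0)$. This sum is at most $8w$, because $W_s\le0$ implies $\hat\mu_s\ge\mu+d/2$. The first claim follows.

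*Step 4: the limit.* Fix $\gamma\in(0,d/2)$, and apply (3.5) with $y=\mu+\gamma$ and $h=\gamma$. We obtain $p_s(x)\le\epsilon/T$ whenever $\hat\mu_s\le\mu+\gamma$ and

$$s\ge s_T:=\max\Big\{2\kappa,\frac{\pi^2V}{\gamma^2},\frac{\log T}{\mathrm{kl}(\mu+2\gamma,x)}\Big\}.$$

Then (3.4) gives $\mathbb EH(x)\le\epsilon+s_T+2V/\gamma^2$. Divide by $\log T$, let $T\to\infty$, and then let $\gamma\to0$. □

**Proof of the Pareto Bound (2.3).** Take $\eta=1/4$. Rounds with $D_{A_t}\le4b_j/\sqrt t$ contribute at most $8b_j\sqrt T$ to $I_2$. In any other round counted by $I_2$, the arm $i=A_t$ has $D_i>0$ and

$$a_i(t)=M_j(t)+\frac{b_i-b_j}{\sqrt t}>x_i:=\mu_i+d_i,\qquad d_i=\frac{D_i}2+\frac{b_i}{\sqrt T}.$$

This is impossible if $x_i\ge\sup\mathcal I$, so suppose $x_i\in\mathcal I$. Put $\omega_i=d_i\sqrt T/b_i\ge1$, so that $\omega_i^2=T\epsilon_id_i^2/V$. We claim that

$$\mathbb EH_i(x_i)\le C\kappa+C\frac V{d_i^2}\log(e+\omega_i^2).\tag{3.6}$$

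If $x_i\le\mu_j$, this follows directly from Lemma 3.4. If $x_i>\mu_j$, then $\omega_i<2$ and $x_i\le\mu_j+d_i$. By (2.2), Lemma 3.4 applies with constants $(2V+\kappa d_i^2,2\kappa)$ and with $\ell\le\log(e+4)$. This again gives (3.6).

Since $D_i\le2d_i$ and $V/d_i=\sqrt{V\epsilon_iT}/\omega_i$,

$$D_i\,\mathbb EH_i(x_i)\le C\kappa D_i+C\sqrt{V\epsilon_iT}\,\frac{\log(e+\omega_i^2)}{\omega_i}\le C\kappa D_i+C\sqrt{V\epsilon_iT}.$$

The last step uses $\omega_i\ge1$, which is what the handicap provides. Summing over $i\ne j$ and using (3.1) and (3.3) proves (2.3). □

**Proof of Asymptotic Optimality.** Let $j$ be an optimal arm. By (2.2), the family is regular at $\mu^*$ with some constants. Lemmas 3.3 and 3.4 hold for arbitrary fixed $b_1,\dots,b_K$, so they apply with those constants.

Fix a suboptimal arm $i$ and $\eta\in(0,1/2)$, and let $t_0=b_j^2/(\eta\Delta_i)^2$. If $t>\max\{K,t_0\}$ and $A_t=i$, then either $t\in Q_j(\mu^*-\eta\Delta_i)$ or $a_i(t)\ge\mu^*-2\eta\Delta_i$. The two lemmas give

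$$\limsup_{T\to\infty}\frac{\mathbb ET_i}{\log T}\le\frac1{\mathrm{kl}(\mu_i,\mu^*-2\eta\Delta_i)}.$$

Let $\eta\to0$. The regret is logarithmic on every instance, so the lower bound of Lai & Robbins (1985) applies and gives (1.1). □

**Proof of Theorem 2.3(a).** Let $j$ be optimal and take $\eta=1/(2L)$. The handicaps cancel, so $I_2=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb EH_i(\mu^*-\eta\Delta_i)$. Put

$$d_i=(1-\eta)\Delta_i,\qquad N_i=\big(\mathbb EH_i(\mu^*-\eta\Delta_i)-2\kappa\big)_+.$$

Then $\sum_iN_i\le T$. For $N_i>0$, let $r=N_id_i^2/V$ and $\lambda=\log(e+T\epsilon/N_i)$. Lemma 3.4 gives

$$r\le2\ell+\log\ell+C,\qquad\ell=\log(e+rT\epsilon/N_i)\le\lambda+\log(1+r).$$

These inequalities first imply $r\le C\lambda$, and then $\ell\le\lambda+\log\lambda+C$. Therefore $r\le\varphi(T\epsilon/N_i)$, where

$$\varphi(a)=2\log(e+a)+3\log\log(e+a)+C.$$

The function $\varphi$ is positive, increasing and concave on $[0,\infty)$. Apply the Cauchy–Schwarz inequality, and then Jensen's inequality with weights $N_i/T$ and the remaining weight at $0$:

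$$\sum_id_iN_i\le\sqrt{VK\sum_{i:N_i>0}N_i\,\varphi(T\epsilon/N_i)}\le\sqrt{VKT\varphi(K\epsilon)}.$$

Together with (3.1) and (3.3), this gives

$$R_\mu(T)\le\Big(1+\frac1L\Big)\sqrt{VKT(2L+3\log L+C)}+CL\sqrt{\frac{VT}\epsilon}+(1+2\kappa)\sum_i\Delta_i.$$

The middle term is at most $C\sqrt{VT/\epsilon}$ if $K\epsilon\le1$, and at most $C\sqrt{VKT/L}$ otherwise. Applying $\sqrt{a+b}\le\sqrt a+b/(2\sqrt a)$ to the first term proves (2.4). □

### 3.3. Proof of Lemma 3.2

Write $Y_s=Y_s(x,y)$. Let $\mathbb P_m$ and $\mathbb E_m$ refer to rewards with mean $m$.

*Step 1: a supermartingale.* For $m\le y\le\mu$, put $a=\theta_y-\theta_m$ and $a'=\theta_\mu-\theta_y$. Then

$$-\log\mathbb E_\mu\frac{f_1(m)}{f_1(y)}=\psi(\theta_\mu)+\psi(\theta_m)-\psi(\theta_m+a)-\psi(\theta_m+a')=\int_{\theta_m}^{\theta_\mu}\min\{\theta-\theta_m,\theta_\mu-\theta,a,a'\}\,\psi''(\theta)\,d\theta.$$

Substitute $r=\psi'(\theta)$. Since $d\theta_r/dr=1/v(r)\ge1/V$, the integral is at least

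$$\frac1V\int_m^\mu\min\{r-m,\mu-r,y-m,\mu-y\}\,dr=\frac{(y-m)(\mu-y)}V.$$

Thus each $f_s(m)/f_s(y)$ is a nonnegative supermartingale under $\mathbb P_\mu$. By Tonelli's theorem, $\mathbb E_\mu[Y_{s+1}\mid X_1,\dots,X_s]\le Y_s$. If $x<y<\mu$, integrating over $m$ also gives

$$\mathbb E_\mu Y_s\le\frac V{s(\mu-y)}\,e^{-s(y-x)(\mu-y)/V}.$$

This is summable in $s$, which proves the last claim of the lemma.

*Step 2: a fixed sample size.* We use tests, in the manner of Schwartz (1965). Fix $n$, and put $h=\sqrt{V/n}$ and $z=(y-x)/h$. Write $Y_n=\sum_{k\ge0}U_k$, where $U_k$ is the integral over the cell $\mathcal I\cap[x-(k+1)h,\,x-kh)$.

For a nonempty cell, let $F_k=\{\hat\mu_n\le y-(z+k)h/2\}$ and $\rho_k=e^{-(z+k)^2/8}$. By (B.2), $\mathbb P_y(F_k)\le\rho_k$, and $\mathbb P_m(F_k^c)\le\rho_k$ for each $m$ in the cell. A change of measure gives

$$\mathbb E_yU_k\le h,\qquad\mathbb E_y[U_k\mathbb 1\{F_k^c\}]\le h\rho_k.$$

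Hölder's inequality on $F_k$ and Jensen's inequality on its complement yield

$$\mathbb E_y[U_k^{3/4}]\le h^{3/4}(\rho_k^{1/4}+\rho_k^{3/4})\le2h^{3/4}e^{-(z^2+k^2)/32}.$$

The variable $Y_n$ decreases with $\hat\mu_n$, and the family is stochastically increasing in its mean. Summing over $k$,

$$\mathbb E_\mu[Y_n^{3/4}]\le\mathbb E_y[Y_n^{3/4}]\le C(V/n)^{3/8}e^{-n(y-x)^2/(32V)}.$$

*Step 3: all sample sizes.* By Step 2, $0<Y_n<\infty$ almost surely. Given the first $n$ rewards, Ville's inequality bounds the probability of $\sup_{s\ge n}Y_s\ge\lambda Y_n$ by $1/\lambda$. Integrating this tail gives $\mathbb E_\mu\sup_{s\ge n}Y_s^{3/4}\le4\,\mathbb E_\mu Y_n^{3/4}$.

Split the sum into blocks $[n,2n)$ with $n$ a power of two. By subadditivity,

$$\mathbb E_\mu\Big[\Big(\sum_{s\le N}Y_s\Big)^{3/4}\Big]\le C\sum_{n=2^k\le N}(nV)^{3/8}e^{-n(y-x)^2/(32V)}.$$

Dropping the exponential bounds this by $C(NV)^{3/8}$. The series $\sum_k(2^k\zeta)^{3/8}e^{-2^k\zeta/32}$ is bounded uniformly in $\zeta>0$. Taking $\zeta=(y-x)^2/V$ gives the other bound, $C(V/(y-x))^{3/4}$. □

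## 4. Optimality of the Frontier

We prove Theorem 2.2(b), following the construction of Lattimore (2015). Relabel the arms so that $\beta_1$ is smallest. Choose $\mu<u$ with $v(\mu)>V/2$, and put $\delta_i=8\beta_i\sqrt{V/T}$.

In the base instance, arm 1 has mean $\mu$ and each arm $i>1$ has mean $\mu-\delta_i$. The $i$-th alternative raises the mean of arm $i$ to $\mu+\delta_i$. For large $T$, all these instances lie in $\mathcal M$, and $\mathrm{kl}(\mu-\delta_i,\mu+\delta_i)\le4\delta_i^2/V$.

The assumed regret bounds force $\{T_i>T/2\}$ to have probability at most $1/4$ in the base instance and at least $3/4$ in the $i$-th alternative. The chain rule and data processing inequality for KL divergence give, in the base instance,

$$\mathbb E[T_i]\cdot\frac{4\delta_i^2}V\ge\frac12\log3\ge\frac12.$$

The regret in that instance is therefore at least $\sqrt{VT}\sum_{i>1}1/(64\beta_i)$. Hence $\sum_{i>1}1/\beta_i\le64\beta_1$. For $j>1$ this implies $1/\beta_1\le64\beta_j$, and so $\sum_{i\ne j}1/\beta_i\le128\beta_j$. Since $128\le12^2$, we have $12\beta\in\mathcal B$. □

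## 5. Conclusion

The exploration rate of an arm determines the worst-case guarantee against it. With a vanishing handicap, the rates parametrize the Pareto regret frontier, and every choice retains the Lai–Robbins constant. With equal rates, the worst-case regret has order $\sqrt{VT(K\log(e+K\epsilon)+1/\epsilon)}$ for large $T$. Our rates are constant in time. We have not studied anytime guarantees that grow as different powers of $T$ for different arms.

## A. Proof of Theorem 2.3(b)

The rates are equal, so $Q_i(x)$ does not depend on $i$. We call it $Q(x)$.

### A.1. The Cost of Frequent Exploration

We may assume that $L$ exceeds a large universal constant, since otherwise the first bound in (2.5) is trivial for large $C$. Then $K\ge K\epsilon\ge e^L/2$. Put

$$n=T/K,\qquad h=\sqrt{V/n},\qquad\ell=L-5\log L.$$

Choose $\mu<u$ with $v(\mu)>V/(1+1/L)$, and let

$$y=\mu+h\sqrt{2(\ell-20)},\qquad x=y-h/\sqrt L.$$

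Arm 1 has mean $x-h/\sqrt L$, and all other arms have mean $\mu$. For large $T$, this instance lies in $\mathcal M$, $y<u$, and $v\ge V/(1+1/L)$ on $[\mu,y]$. We show that the winning index is rarely below $x$, so that arm 1 is rarely pulled.

*Step 1: one suboptimal arm.* Let $\Lambda_s=\log(f_s(\mu)/f_s(y))$. By (B.1), its steps have mean $\mathrm{kl}(\mu,y)\in[(\ell-20)/n,(\ell-19)/n]$. Their variance is $(\theta_y-\theta_\mu)^2v(\mu)\le8L/n$.

Let $N=\lceil2n\rceil\le3n$, and let $\tau$ be the first $s$ with $\Lambda_s>\ell$, capped at $N$. Then $\Lambda_\tau\ge\ell-(\ell-\Lambda_N)_+$. We have $\mathbb E\Lambda_N-\ell\ge3L/4$ and $\operatorname{Var}\Lambda_N\le24L$. The inequality $(r-a)_+\le r^2/(4a)$, valid for $a>0$, gives $\mathbb E(\ell-\Lambda_N)_+\le8$. By Wald's identity,

$$\mathbb E\tau\ge n\,\frac{\ell-8}{\ell-19}\ge n(1+11/L).$$

Next let $Z_s=Y_s(\mu,\mu)+\int_\mu^xf_s(m)/f_s(\mu)\,dm$. The second term has mean $x-\mu\le h\sqrt{2L}$. Since $\sqrt{nV}=nh$, Lemma 3.2 gives

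$$\mathbb E\Big[\Big(\sum_{s\le N}Z_s\Big)^{3/4}\Big]\le C(\sqrt L\,nh)^{3/4}.$$

Thus $\sum_{s\le N}Z_s>L^2nh$ has probability at most $CL^{-9/8}\le1/L$. Set $\nu=0$ on this event and $\nu=\tau$ otherwise. Then $0\le\nu\le3n$ and $\mathbb E\nu\ge n(1+8/L)$.

For $s<\nu$, unimodality gives $f_s\ge e^{-\ell}f_s(\mu)$ on $[x,y]$, so $O_s(x)\le Z_se^\ell\sqrt L/h$. Since $p_s\ge\epsilon G_s$,

$$\sum_{1\le s<\nu}\frac1{p_s(x)}\le\frac{3n+L^{5/2}ne^\ell}\epsilon\le\frac{4T}{L^{5/2}}.\tag{A.1}$$

*Step 2: all suboptimal arms.* The variables $\nu_2,\dots,\nu_K$ are independent and $\mathcal X$-measurable. Their sum has mean at least $T(1+4/L)$ and variance at most $9T^2/K$. By Chebyshev's inequality, it is at least $T(1+3/L)$ outside an event of probability at most $9L^2/K$.

When the sum is this large, $\sum_{i>1}(\nu_i-T_i)\ge3T/L$. Each term is at most $3n$, so at least $K/L$ arms have $T_i<\nu_i$. Consequently,

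$$|Q(x)|\le\frac LK\sum_{i>1}\#\{t\in Q(x):T_i(t)<\nu_i\}.$$

Lemma 3.1 and (A.1) now give

$$\mathbb E|Q(x)|\le4T/L^{3/2}+9L^2T/K\le T/L.$$

*Step 3: the optimal arm.* We have $T_1\le1+|Q(x)|+H_1(x)$. Lemma 3.4 with $d=h/\sqrt L$ gives $\mathbb EH_1(x)\le2\kappa+CL^2T/K$. Hence $\mathbb ET_1\le3T/L$ for large $T$, and

$$R^*(T)\ge\Big(\sqrt{2(\ell-20)}-\frac2{\sqrt L}\Big)\Big(1-\frac3L\Big)\sqrt{VKT}.$$

This implies the first bound in (2.5). □

### A.2. The Cost of Rare Exploration

Choose $\mu<u$ with $v(\mu)>V/2$, and let $\mathbb P$ refer to the instance with all means equal to $\mu$. Throughout, $T$ is large.

*Step 1: a change of measure.* Suppose $\mathbb P(T_j\le N)\ge\rho$, where $N\le3T/4$ and $N\to\infty$ with $T$. Raise the mean of arm $j$ by $\sqrt{V/N}$, and call the new law $\mathbb P'$.

The event $\{T_j\le N\}$ depends on the rewards of arm $j$ only through the first $\lfloor N\rfloor$. The two laws of these rewards have KL divergence at most 1. Data processing gives $\rho\log(1/\mathbb P'(T_j\le N))\le1+\log2$. Therefore

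$$R^*(T)\ge e^{-2/\rho}\,\frac T4\sqrt{\frac VN}.\tag{A.2}$$

Some arm has $\mathbb ET_j\le T/K$. By Markov's inequality we may take $N=3T/(2K)$ and $\rho=1/3$, which gives $R^*(T)\ge c\sqrt{VKT}$. It remains to prove $R^*(T)\ge c\sqrt{VT/\epsilon}$ for $\epsilon\le1/40$.

*Step 2: an arm that falls behind.* Put $n=\lceil8\epsilon T\rceil$ and $h=\sqrt{V/n}$. For $j\in\{1,2\}$ and $i=3-j$, let $F_j$ be the event that all of the following hold:

- Arm $j$ is not the first of arms 1 and 2 to reach $n$ pulls. This includes the case that neither does.
- $\hat\mu_{jn}\le\mu+3h$, and $\hat\mu_{is}\ge\mu-3h$ for all $s\ge n$.
- Fewer than $n$ rounds contain a posterior draw by arm 1 or arm 2.

By (B.2) and Markov's inequality, $\mathbb P(F_1\cup F_2)\ge1-4e^{-9/2}-1/4>2/3$. Fix $j$ with $\mathbb P(F_j)\ge1/3$. The event $F_j$ is independent of $(X_{js})_{s>n}$.

Let $S_r=\sum_{s=n+1}^{n+r}(X_{js}-\mu)$, and let $F'$ be the event that $S_r<-12nh$ for all $r\in[n,2n]$. By the central limit theorem, $\mathbb P(S_n\le-14nh)\ge c$. By Kolmogorov's inequality, the independent event $\{\max_{r\le n}|S_{n+r}-S_n|<2nh\}$ has probability at least $3/4$. Hence $\mathbb P(F_j\cap F')\ge c$.

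On $F_j\cap F'$, we have $\hat\mu_{js}<\mu-3h$ for $2n\le s\le3n$. Whenever arm $j$ has such a count, arm $i$ has at least $n$ pulls and a strictly larger empirical mean. Arm $j$ can then be pulled only in a round where one of the two arms takes a posterior draw. There are fewer than $n$ such rounds, so $T_j\le3n$.

Since $3n\le25\epsilon T\le3T/4$, inequality (A.2) with $N=3n$ gives $R^*(T)\ge c\sqrt{VT/\epsilon}$. □

## B. Some Useful Inequalities

Since $d\theta_m/dm=1/v(m)$,

$$\frac d{dm}\log f_s(m)=\frac{s(\hat\mu_s-m)}{v(m)},\qquad\mathrm{kl}(y,m)=\int_y^m\frac{r-y}{v(r)}\,dr.\tag{B.1}$$

Thus $f_s$ is unimodal, and $f_s(m)/f_s(y)\le e^{-s\,\mathrm{kl}(y,m)}$ whenever $\hat\mu_s\le y\le m$.

**Lemma B.1** (Maximal Chernoff inequality; see Ménard & Garivier, 2017)**.** *Let $y,m\in\mathcal I$, and suppose $v\le V$ between them. If $y\le m$, then*

$$\mathbb P_m(\exists s\ge n:\hat\mu_s\le y)\le e^{-n\,\mathrm{kl}(y,m)}\le e^{-n(y-m)^2/(2V)}.\tag{B.2}$$

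*If $y\ge m$, the same bound holds with $\hat\mu_s\ge y$.*

**Lemma B.2** (Lorden, 1970, with Wald's identity)**.** *Let a random walk start at 0 and have i.i.d. steps with mean $g>0$ and variance $\sigma^2<\infty$. The first time $\tau$ at which it exceeds $a\ge0$ satisfies*

$$\mathbb E\tau\le\frac ag+1+\frac{\sigma^2}{g^2}.\tag{B.3}$$
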